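# A Short Proof of the Regret Expansion for Online Regression with Log-Type Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online regression with logarithmic loss, the minimax regret over $T$ rounds is the logarithm of the Shtarkov sum. The main theorem of Heidari, Jacquet and Szpankowski evaluates it for experts $p(\langle\mathbf w|\mathbf x\rangle)$, $\mathbf w\in\mathbb R^d$, up to an error $O(d^{3/2}/\sqrt T)$. We show that this theorem is false as stated, already for logistic regression with $d=1$. We then prove the same expansion, for the same functions $p$ and with the same error, when the weights range over a ball on which the Fisher information is nondegenerate. The proof rests on a tangent inequality for convex functions, an elementary local limit estimate, and the Cauchy–Binet formula.

## 1. Introduction

In online learning with a fixed design, a learner knows features $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$ and assigns probabilities to labels $y_t\in\{-1,1\}$, which are revealed one at a time. Its logarithmic loss is compared with that of the best expert, where expert $\mathbf w$ gives the label $-1$ probability $p(\langle\mathbf w|\mathbf x_t\rangle)$. The smallest excess loss that can be guaranteed for all label sequences is the *minimax regret*.

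Theorem 2 of Heidari, Jacquet and Szpankowski (henceforth HJS) concerns log-concave $p$ and $1-p$, spanning features of norm at most one, and $d=o(T^{1/3})$. It asserts that the minimax regret against all $\mathbf w\in\mathbb R^d$ equals

$$\frac d2\log\frac T{2\pi}+\log\int_{\mathbb R^d}\sqrt{\det\big(\mathbf B(\mathbf w)/T\big)}\,d\mathbf w+O\big(d^{3/2}/\sqrt T\big),\tag{1}$$

where $\mathbf B(\mathbf w)$ is the Fisher information matrix.

**This statement cannot be proved at its printed strength, because it is false** (Proposition 3). The error estimate in Appendix D of HJS replaces $O(T\|\mathbf z\|^3)$ by $O(\|\mathbf B^{1/2}\mathbf z\|^3/\sqrt T)$. That step presupposes $\mathbf B(\mathbf w)\succeq cT\,\mathbf I$ for every $\mathbf w$, whereas $\mathbf B(\mathbf w)\to0$ along almost every ray.

**Main Contribution.** We make this tacit assumption explicit and weaken it by a factor $d$. Theorem 2 proves (1) for weights in any ball $\|\mathbf w\|\le R$, $R\ge1$, on which the assumption holds. The hypothesis on $p$, the range of $d$ and the error term are those of HJS, and the constants do not depend on $R$.

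We retain the plan of HJS: write the Shtarkov sum as an integral over $\mathbf w$, and then study the characteristic function of the score. The argument simplifies in three places.

- A convexity inequality replaces their Fourier representation of the maximum likelihood. The maximizer need not be unique, and all integrals converge absolutely.
- The Cauchy–Binet formula replaces their large deviation analysis of the Hessian. The logistic case needs no separate treatment.
- A direct estimate replaces their appeal to a theorem on multivariate Laplace integrals.

We do not treat the special designs for which (1) holds with unrestricted weights, nor the results of HJS on manifolds.

**Related Work.** For fixed $d$ and compact parameter sets, expansions with error $o(1)$ go back to Rissanen (1996); Takeuchi and Barron (2024) derive them from Bayes mixtures. Jacquet et al. (2021) treat logistic regression with finitely many feature values.

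Closest to our method, after HJS, are Drmota et al. (2025, 2026). They study a quadratically penalized Shtarkov sum for random features in fixed dimension. The second paper uses the fact that each term of the expanded Hessian determinant involves at most $d$ labels. We use this too, together with the nonnegativity of the Cauchy–Binet terms, which keeps the error uniform in $d$.

Our other tools are classical. Smoothing the equation $\nabla F=0$ is the device behind the Kac–Rice formula (Azaïs and Wschebor, 2009), and the change of variables in Lemma 1 comes from proximal maps (Moreau, 1965). For expected determinants via Cauchy–Binet see, e.g., Khosoussi (2017). The level set argument in Lemma 4 follows an idea of Halász (1977). Our counterexample uses the geometric design of Dowty (2014), whose Fisher volume approaches $\pi T$. We compare it with a variant of the bound $T+1$ on the one-dimensional Shtarkov sum (see Chardon et al., 2026).

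## 2. Main Results

### 2.1. Problem Formulation

Let $\|\mathbf x_t\|\le1$ and $p:\mathbb R\to(0,1)$. Write $\ell_{-1}=-\log p$ and $\ell_1=-\log(1-p)$, with natural logarithms. The hypothesis of HJS is the following.

**(H)** Both $\ell_{-1}$ and $\ell_1$ are convex and have bounded first and second derivatives.

The loss and the likelihood of expert $\mathbf w$ are

$$L(\mathbf w)=L(y^T|\mathbf w)=\sum_{t=1}^T\ell_{y_t}(\langle\mathbf w|\mathbf x_t\rangle),\qquad P(y^T|\mathbf w)=e^{-L(\mathbf w)}.$$

The Fisher information is

$$\mathbf B(\mathbf w)=\sum_{t=1}^Tq(\langle\mathbf w|\mathbf x_t\rangle)\,\mathbf x_t\otimes\mathbf x_t,\qquad q=\frac{(p')^2}{p(1-p)}.$$

For $R\le\infty$ define

$$S_R=\sum_{y^T}\sup_{\|\mathbf w\|\le R}P(y^T|\mathbf w),\qquad J_R=\int_{\|\mathbf w\|\le R}j(\mathbf w)\,d\mathbf w,\qquad j=\frac{\sqrt{\det\mathbf B}}{(2\pi)^{d/2}}.$$

A learner is a distribution $Q$ on $\{-1,1\}^T$. By Shtarkov (1987), the minimax regret is

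$$r_R^*=\min_Q\max_{y^T}\log\frac{\sup_{\|\mathbf w\|\le R}P(y^T|\mathbf w)}{Q(y^T)}=\log S_R.$$

Thus (1) says that $\log S_\infty=\log J_\infty+O(d^{3/2}/\sqrt T)$.

We write $\mathbb E$ for expectation under $P(\cdot|\mathbf w)$. Let $\xi_t,h_t,q_t$ be the values of $\ell'_{y_t},\ell''_{y_t},q$ at $\langle\mathbf w|\mathbf x_t\rangle$, so that

$$\nabla L=\sum_t\xi_t\mathbf x_t,\qquad\nabla^2L=\sum_th_t\,\mathbf x_t\otimes\mathbf x_t.$$

The pairs $(\xi_t,h_t)$ are independent and bounded, and $h_t\ge0$. Differentiating $e^{-\ell_1}+e^{-\ell_{-1}}=1$ twice gives

$$\mathbb E\xi_t=0,\qquad\mathbb Eh_t=\mathbb E\xi_t^2=q_t.\tag{2}$$

### 2.2. General Result

Our main tool places a maximum between two nearly equal integrals.

**Lemma 1** *Let $\eta>0$ and let $\varphi$ be the density of $\mathcal N(0,\eta\mathbf I)$. Let $F$ be convex on an open ball $U\subset\mathbb R^d$, with locally Lipschitz gradient. Then*

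$$\sup_Ue^{-F}\ge\int_Ue^{-F}\det(\nabla^2F)\,\varphi(\nabla F)\,d\mathbf w.\tag{3}$$

*If moreover $F\to\infty$ at the boundary of $U$, then*

$$\sup_Ue^{-F}\le\int_Ue^{-F}\det(\nabla^2F+\eta\mathbf I)\,\varphi(\nabla F)\,d\mathbf w.\tag{4}$$

It leads to the corrected form of (1).

**Theorem 2** *Assume (H) and $\|\mathbf x_t\|\le1$. Let $1\le R<\infty$ and $\kappa>0$, and suppose that*

$$\mathbf B(\mathbf w)\succeq\kappa\,\frac Td\,\mathbf I\qquad\text{whenever }\|\mathbf w\|\le R.\tag{5}$$

*There is $\varepsilon_0>0$ such that for $d^{3/2}/\sqrt T\le\varepsilon_0$, and in particular for $d=o(T^{1/3})$,*

$$r_R^*=\frac d2\log\frac T{2\pi}+\log\int_{\|\mathbf w\|\le R}\sqrt{\det\big(\mathbf B(\mathbf w)/T\big)}\,d\mathbf w+O\big(d^{3/2}/\sqrt T\big).$$

*Both $\varepsilon_0$ and the implied constant depend only on $p$ and $\kappa$.*

For nonconstant $p$ the function $q$ is continuous and positive (see Section 3). Hence, for fixed $R$ and up to the value of $\kappa$, condition (5) just says that

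$$\sum_t\mathbf x_t\otimes\mathbf x_t\succeq\kappa\,\frac Td\,\mathbf I.\tag{6}$$

This is a quantitative form of the spanning assumption of HJS.

**Example 1 (Logistic Function)** The function $p(s)=(1+e^{-s})^{-1}$ satisfies (H), and $q=p(1-p)$.

**Example 2 (Probit Function)** For $p(s)=\Phi(-s)$ we have $q(s)=\Phi'(s)^2/(\Phi(s)\Phi(-s))$. The losses are smooth and convex, but their first derivatives are unbounded, so (H) fails. Our proof uses $p$ only on $[-R-1,R+1]$. Theorem 2 therefore holds here too, with constants that also depend on $R$.

### 2.3. Unrestricted Weights

Neither the bound on the weights nor the nondegeneracy can simply be dropped. The next result is proved in Appendix A.

**Proposition 3** *Let $d=1$ and let $p$ be the logistic function.*

*(a) There is a sequence $x_t\in(0,1]$, satisfying (6) with $\kappa=1/2$, such that for even $T\to\infty$*

$$r_\infty^*-\log J_\infty\le\log\frac{\sqrt{2\pi}}3+o(1).$$

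*Since $\sqrt{2\pi}<3$, formula (1) fails even with error $o(1)$.*

*(b) For $x_1=\dots=x_T=1/T$ we have $r_1^*-\log J_1\to\infty$.*

## 3. Proof of Theorem 2

We first prove Lemma 1. We then average its integrands over the labels, and finally integrate over $\mathbf w$.

**Proof of Lemma 1.** We use the area formula (Evans and Gariepy, 1992, Section 3.3): for a locally Lipschitz map $Z:U\to\mathbb R^d$ and a measurable set $E\subset U$,

$$\int_E\varphi(Z)\,|\det DZ|\,d\mathbf w=\int_{\mathbb R^d}\varphi(\mathbf z)\,\#\{\mathbf w\in E:Z(\mathbf w)=\mathbf z\}\,d\mathbf z.$$

If $\nabla F$ takes the same value at two points, then by convexity it is constant on the segment between them. So $\nabla F$ is injective on the set where $\nabla^2F$ exists and is nonsingular. Hence $\int_U\det(\nabla^2F)\varphi(\nabla F)\le1$, which gives (3).

For (4), fix $\mathbf w_0\in U$ and put $Z(\mathbf w)=\nabla F(\mathbf w)+\eta(\mathbf w-\mathbf w_0)$. This map takes every value $\mathbf z$, because $F(\mathbf w)+\frac\eta2\|\mathbf w-\mathbf w_0\|^2-\langle\mathbf z|\mathbf w\rangle$ attains its minimum in $U$. Hence

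$$\int_U\varphi(Z)\det(\nabla^2F+\eta\mathbf I)\,d\mathbf w\ge1.$$

By the tangent inequality,

$$\frac{\|Z(\mathbf w)\|^2-\|\nabla F(\mathbf w)\|^2}{2\eta}\ge\langle\nabla F(\mathbf w)|\mathbf w-\mathbf w_0\rangle\ge F(\mathbf w)-F(\mathbf w_0).$$

That is, $e^{-F(\mathbf w_0)}\varphi(Z)\le e^{-F}\varphi(\nabla F)$, and (4) follows. ■

**Normalization.** From now on $c,C$ denote positive constants that depend only on $p$ and $\kappa$ and may change from line to line. Put

$$\eta=\sqrt{d/T},\qquad\varepsilon=d\eta=T\eta^3=d^{3/2}/\sqrt T,$$

and assume that $\varepsilon$ is sufficiently small.

We first check that $q$ is bounded and $\log q$ is Lipschitz. We have $q=p(1-p)\theta^2$ with $\theta=|\ell_1'|+|\ell_{-1}'|$. By (H), $\theta$ is bounded, and $\log p$, $\log(1-p)$, $\theta$ are Lipschitz. By (5), $p'(a)\ne0$ for some $a$, so one of $\ell'_{\pm1}(a)$ is positive and the other negative. Both derivatives are nondecreasing, so $\theta\ge\min_\pm|\ell'_{\pm1}(a)|>0$ everywhere. The claim follows.

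Now replace $\mathbf x_t$ by $\eta\mathbf x_t$ and $\mathbf w$ by $\mathbf w/\eta$. This changes neither $S=S_R$ nor $J=J_R$, and gives $\|\mathbf x_t\|\le\eta$. With $\rho=R/\eta\ge1/\eta$, the weights range over the first of the two balls

$$W=\{\|\mathbf w\|\le\rho\},\qquad U=\{\|\mathbf w\|<\rho+1/\eta\}.$$

For $\mathbf w,\mathbf w'\in U$ we have

$$\mathbf B(\mathbf w')\preceq e^{C\eta\|\mathbf w'-\mathbf w\|}\mathbf B(\mathbf w),\qquad\mathbf B(\mathbf w)\succeq c\mathbf I,\qquad\det\mathbf B(\mathbf w)\le C^d.\tag{7}$$

The first bound holds because $\log q$ is Lipschitz. The second follows from the first and (5). The third follows from $\operatorname{tr}\mathbf B\le CT\eta^2=Cd$.

**Averaging over the Labels.** Fix $\mathbf w\in U$, write $\mathbf B=\mathbf B(\mathbf w)$, and let $\varphi_{\mathbf B}$ be the density of $\mathcal N(0,\mathbf B)$.

**Lemma 4** *For every set $A$ of at most $d$ rounds and every $\mathbf a\in\mathbb R^d$,*

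$$\Big|\,\mathbb E\,\varphi\Big(\mathbf a+\sum_{t\notin A}\xi_t\mathbf x_t\Big)-\varphi_{\mathbf B}(\mathbf a)\Big|\le C\varepsilon\,\varphi_{\mathbf B}(0).$$

**Proof** For $\mathbf z\in\mathbb R^d$ put $u_t=\langle\mathbf x_t|\mathbf z\rangle$ and

$$\beta=\langle\mathbf z|\mathbf B\mathbf z\rangle=\sum_tq_tu_t^2,\qquad\gamma=e^{-\beta/2},\qquad f=e^{-\eta\|\mathbf z\|^2/2}\prod_{t\notin A}\mathbb Ee^{i\xi_tu_t}.$$

The two terms to be compared are $(2\pi)^{-d}\int e^{i\langle\mathbf a|\mathbf z\rangle}f\,d\mathbf z$ and $(2\pi)^{-d}\int e^{i\langle\mathbf a|\mathbf z\rangle}\gamma\,d\mathbf z$. So it suffices to show $\int|f-\gamma|\le C\varepsilon\int\gamma$.

*The region $\|\mathbf z\|^2\le1/\eta$.* Here $u_t^2\le\eta$. Since $\xi_t$ is bounded, Taylor's formula and (2) give

$$\log\mathbb Ee^{i\xi_tu_t}=-\tfrac12q_tu_t^2-\tfrac i6u_t^3\,\mathbb E\xi_t^3+O(\eta\,q_tu_t^2).$$

Also $\sum_{t\in A}q_tu_t^2\le C\varepsilon$ and $\eta\|\mathbf z\|^2\le C\eta\beta$. The cubic terms are purely imaginary, so

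$$|f-\gamma|\le\gamma\cdot\Big(C\sum_t|u_t|^3+e^{C\varepsilon+C\eta\beta}-1\Big).$$

Under the density $\gamma/\int\gamma$, each $u_t$ is a centered normal variable of variance at most $C\eta^2$, and $\beta$ has the $\chi_d^2$ distribution. The bracket therefore has mean at most

$$CT\eta^3+e^{C\varepsilon}(1-2C\eta)^{-d/2}-1=O(\varepsilon).$$

*The region $\|\mathbf z\|^2>1/\eta$.* Let $\xi_t'$ be an independent copy of $\xi_t$, and define $N\ge0$ by

$$N(\mathbf z)^2=\frac\eta2\|\mathbf z\|^2+\sum_{t\notin A}\mathbb E\sin^2\frac{(\xi_t-\xi_t')u_t}2.$$

The identity $|\mathbb Ee^{i\xi u}|^2=1-2\,\mathbb E\sin^2((\xi-\xi')u/2)$ gives $|f|\le e^{-N^2}$. Minkowski's inequality gives $N(\mathbf z-\mathbf z')\le N(\mathbf z)+N(\mathbf z')$.

For a suitable constant $c_0$ and $\|\mathbf z\|\le c_0/\eta$, all arguments of the sines lie in $[-1,1]$, where $\sin^2x\ge x^2/2$. Therefore

$$N(\mathbf z)^2\ge\tfrac14\big(\beta-Cd\eta^2\|\mathbf z\|^2\big)\ge c\|\mathbf z\|^2\qquad\text{for }\|\mathbf z\|\le c_0/\eta.\tag{8}$$

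For larger $\mathbf z$, the first term of $N^2$ is at least $c_0^2/(2\eta)$. Thus $N^2\ge c/\eta$ throughout the present region.

The set $\{N\le r\}$ lies in a ball of radius $r\sqrt{2/\eta}$, so it can be covered by at most $(1+Cr\sqrt\eta)^d$ balls of diameter $c_0/\eta$. Two of its points in the same ball satisfy $N(\mathbf z-\mathbf z')\le2r$, hence $\|\mathbf z-\mathbf z'\|\le Cr$ by (8). As $\eta\le1/d$,

$$\operatorname{vol}\{N\le r\}\le\Big(1+\frac{Cr}{\sqrt d}\Big)^d\Big(\frac{Cr}{\sqrt d}\Big)^d\le C^d\Big(1+\frac{r^2}{4d}\Big)^d\le C^de^{r^2/4}.$$

It follows that

$$\int e^{-N^2/2}\,d\mathbf z=\int_0^\infty re^{-r^2/2}\operatorname{vol}\{N\le r\}\,dr\le C^d.$$

So the integral of $|f|$ over the region is at most $C^de^{-c/\eta}$. The same holds for $\gamma\le e^{-c\|\mathbf z\|^2}$. Since $\int\gamma\ge c^d$ by (7), the region contributes at most $(Ce^{-c/\varepsilon})^d\int\gamma\le\varepsilon\int\gamma$. ■

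**Lemma 5** *Uniformly over positive semidefinite matrices $\mathbf M$ and vectors $\mathbf b$,*

$$\mathbb E\big[\det(\nabla^2L+\mathbf M)\,\varphi(\nabla L+\mathbf b)\big]=\det(\mathbf B+\mathbf M)\big(\varphi_{\mathbf B}(\mathbf b)+O(\varepsilon)\varphi_{\mathbf B}(0)\big).$$

**Proof** Write $\mathbf M$ as a sum of matrices $\mathbf m\otimes\mathbf m$. The Cauchy–Binet formula gives coefficients $c_A\ge0$, independent of the labels, such that

$$\det(\nabla^2L+\mathbf M)=\sum_{|A|\le d}c_A\prod_{t\in A}h_t,\qquad\det(\mathbf B+\mathbf M)=\sum_{|A|\le d}c_A\prod_{t\in A}q_t.$$

For each $A$ we have $\|\sum_{t\in A}\xi_t\mathbf x_t\|\le C\varepsilon$. Moreover $\|\nabla\varphi_{\mathbf B}\|\le C\varphi_{\mathbf B}(0)$, because $\mathbf B\succeq c\mathbf I$. Lemma 4 thus yields

$$\mathbb E\big[\varphi(\nabla L+\mathbf b)\,\big|\,y_t,\ t\in A\big]=\varphi_{\mathbf B}(\mathbf b)+O(\varepsilon)\varphi_{\mathbf B}(0).$$

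Multiply by $c_A\prod_{t\in A}h_t\ge0$, take expectations using (2), and sum over $A$. ■

**Lower Bound.** Apply (3) to $F=L$ on the interior of $W$, and sum over $y^T$. Since $j=\varphi_{\mathbf B}(0)\det\mathbf B$, Lemma 5 gives

$$S\ge\int_W\mathbb E\big[\det(\nabla^2L)\,\varphi(\nabla L)\big]\,d\mathbf w\ge(1-C\varepsilon)J.$$

**Upper Bound.** We add to $L$ a barrier that vanishes on $W$. For $\mathbf w\in U$ put

$$s=(\|\mathbf w\|-\rho)_+,\qquad V(\mathbf w)=\int_0^s\frac{\tau\,d\tau}{1-\eta\tau},\qquad m=\frac1{1-\eta s}.$$

The function $V$ is convex, has locally Lipschitz gradient, and tends to infinity at the boundary of $U$. It satisfies $V\ge s^2/2$ and $\log m=\eta s+\eta^2V$.

Apply (4) to $F=L+V$, sum over $y^T$, and use Lemma 5 with $\mathbf M=\nabla^2V+\eta\mathbf I$ and $\mathbf b=\nabla V$. Since $\mathbf B\succeq c\mathbf I$,

$$\det(\mathbf B+\mathbf M)\le\det\mathbf B\,\det(\mathbf I+C\mathbf M)\le(1+C\eta)^d\det\mathbf B\,\det(\mathbf I+C\nabla^2V).$$

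Together with $\varphi_{\mathbf B}(\mathbf b)\le\varphi_{\mathbf B}(0)$, this gives

$$S\le(1+C\varepsilon)\int_Ue^{-V}\det(\mathbf I+C\nabla^2V)\,j\,d\mathbf w.\tag{9}$$

The integral over $W$ equals $J$. Outside $W$, the matrix $\nabla^2V$ has the radial eigenvalue $m^2$ and $d-1$ tangential eigenvalues $sm/(\rho+s)\le\eta sm=m-1$. By Bernoulli's inequality,

$$e^{-V}\det(\mathbf I+C\nabla^2V)\le Ce^{-V}m^{Cd}=Ce^{C\varepsilon s-(1-C\varepsilon\eta)V}\le Ce^{C\varepsilon s-s^2/4}.$$

Let $\sigma(r)$ be the integral of $j$ over the sphere of radius $r$. By (7) and $d/\rho\le\varepsilon$,

$$|\log\sigma(r)-\log\sigma(\rho)|\le C\varepsilon|r-\rho|\qquad\text{for }\rho/2\le r<\rho+1/\eta.$$

Integrating $\sigma$ over $[\rho-1/(2\varepsilon),\rho]\subset[\rho/2,\rho]$ shows that $\sigma(\rho)\le C\varepsilon J$. The integral over $U\setminus W$ in (9) is therefore at most

$$C\sigma(\rho)\int_0^\infty e^{C\varepsilon s-s^2/4}\,ds\le C\varepsilon J.$$

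Hence $S=(1+O(\varepsilon))J$, and taking logarithms proves Theorem 2. ■

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

J. G. Dowty. Volumes of logistic regression models with applications to model selection. arXiv:1408.0881, 2014.

M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski. Precise regularized minimax regret with unbounded weights. *IEEE Trans. Inf. Theory*, 2025.

M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8:197–211, 1977.

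M. Heidari, P. Jacquet, and W. Szpankowski. Regret for online regression with general log-type losses. Manuscript.

P. Jacquet, G. I. Shamir, and W. Szpankowski. Precise minimax regret for logistic regression with categorical feature values. In *ALT*, PMLR 132:755–771, 2021.

K. Khosoussi. On the expected value of the determinant of random sum of rank-one matrices. arXiv:1702.08247, 2017.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299, 1965.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Inf. Theory*, 42:40–47, 1996.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):3–17, 1987.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

## Appendix A. Proof of Proposition 3

(a) We have $\int_{\mathbb R}\sqrt q=\int_0^1(p(1-p))^{-1/2}dp=\pi$. So we can fix $\delta\in(0,1)$ with

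$$\int_{\delta\le|s|<1/\delta}\sqrt{q(s)}\,ds\ge3.$$

Take $x_{2k-1}=1$ and $x_{2k}=\delta^{2k}$, and let $T=2n$.

The sets $\{w:\delta\le\delta^{2k}|w|<1/\delta\}$, $1\le k\le n$, are disjoint. On the $k$-th set use the bound $\sqrt{\mathbf B(w)}\ge\delta^{2k}\sqrt{q(\delta^{2k}w)}$. Each set then contributes at least $3$ to $\int\sqrt{\mathbf B}$, so

$$J_\infty\ge\frac{3n}{\sqrt{2\pi}}.$$

On the other hand,

$$\sup_wP(y^T|w)\le P(y^T|-\infty)+\int_{\mathbb R}\big(\partial_wP(y^T|w)\big)_+\,dw.$$

Summing over $y^T$ and using $\sum_{y^T}\partial_wP=0$ gives

$$S_\infty\le1+\frac12\int_{\mathbb R}\mathbb E\Big|\sum_t\xi_tx_t\Big|\,dw.$$

By (2), the odd rounds satisfy $\mathbb E|\sum_{t\text{ odd}}\xi_t|\le\sqrt{nq(w)}$, which integrates to $\pi\sqrt n$. Each even round has $\mathbb E|\xi_tx_t|=2x_tp'(wx_t)$, which integrates to $2$. Hence

$$S_\infty\le1+\frac\pi2\sqrt n+n,$$

and $S_\infty/J_\infty\le\sqrt{2\pi}/3+o(1)$.

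(b) Every Shtarkov sum is at least $1$. Here $\mathbf B(w)\le1/(4T)$, so $J_1\to0$. ■
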